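# METRIC REGULARITY OF THE GRADIENT DOES NOT IMPLY TILT STABILITY IN INFINITE-DIMENSIONAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** On every infinite-dimensional real Hilbert space we construct a function whose gradient is Lipschitz and globally metrically regular, and whose global minimizer has quadratic growth but is not tilt stable of any Hölder order. Drusvyatskiy, Mordukhovich, and Nghia conjectured that metric regularity of the subdifferential at a local minimizer of a continuously prox-regular function is automatically strong. Our example refutes this statement in infinite dimensions. It also shows that single-valuedness cannot be removed from the Hilbert space characterization of full Hölder stability of order $q\ge2$. The finite-dimensional case of the conjecture is not decided here.

**Key words.** tilt stability, full stability, metric regularity, strong metric regularity, Lipschitz quotient mapping

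**AMS subject classifications.** 49J53, 90C31, 49J52

## 1. Introduction

Let $X$ be a real Hilbert space with norm $|\cdot|$, and let $f:X\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous. For $v\in X$ consider the tilted problem

$$\mathcal P(v)\qquad \min\ f(x)-\langle v,x\rangle\quad\text{over }x\in B(\bar x,r).$$

Given $q>1$, *the point $\bar x$ is a tilt-stable minimizer of order $q$ if, for some $r>0$ and all small $v$, problem $\mathcal P(v)$ has exactly one solution $M(v)$, with $M(0)=\bar x$ and $M$ Hölder continuous of exponent $1/(q-1)$.* The case $q=2$ is due to Poliquin and Rockafellar [13], and general orders to Zheng and Ng [14]. Full stability, in which $f$ also depends on a parameter, was studied in [10, 11, 15].

Extending results for $q=2$ in [3, 4, 11], Zheng, Zhu, and Ng [15, Theorem 4.2] characterized full Hölder stability in Hilbert spaces. Without a parameter, their theorem contains the following. If $f$ is continuously prox-regular at $\bar x$ for $0\in\partial f(\bar x)$, as is the case at a stationary point when $\nabla f$ is Lipschitz, then these statements are equivalent:

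- **(S1)** $\bar x$ is a tilt-stable minimizer of order $q$.
- **(S2)** For some $c>0$, one has $f(\tilde x)\ge f(x)+\langle v,\tilde x-x\rangle+c|\tilde x-x|^q$ whenever $x,\tilde x$ are near $\bar x$ and $v\in\partial f(x)$ is small.
- **(S3)** $\bar x$ is a local minimizer, and $(\partial f)^{-1}$ has a single-valued localization around $(0,\bar x)$ that is Hölder continuous of exponent $1/(q-1)$.

Condition (S3) requires both an estimate and the uniqueness of stationary points. For $q=2$ the two together are called *strong metric regularity*. The estimate alone is *metric regularity*:

$$d\big(x,(\partial f)^{-1}(v)\big)\le\kappa\, d\big(v,\partial f(x)\big)\quad\text{for $(x,v)$ near }(\bar x,0).$$

It is natural to ask whether uniqueness follows from the estimate. It does for convex functions, by Kenderov's theorem [8], and for variational inequalities over polyhedra, by the theorem of Dontchev and Rockafellar [2]. It does not at saddle points: the gradient of $\operatorname{Re}z^3/|z|$ covers the punctured plane twice (see [9] for a piecewise quadratic example).

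Drusvyatskiy, Mordukhovich, and Nghia [4] conjectured that *at a local minimizer of a continuously prox-regular function, metric regularity of the subdifferential implies strong metric regularity.* Recent work in this direction concerns structured finite-dimensional problems. Gfrerer and Outrata [6] treat composite problems, and Ouyang and Milzarek [12] treat definable functions.

We show that the statement is false in the Hilbert space setting of [15].

**THEOREM 1.1.** *Let $X$ be an infinite-dimensional real Hilbert space. There are a function $f:X\to\mathbb R$ with Lipschitz gradient and constants $\kappa,c>0$ such that*

(i) *$d(x,(\nabla f)^{-1}(v))\le\kappa|\nabla f(x)-v|$ for all $x,v\in X$;*

(ii) *$f(0)=0$ and $f(x)\ge c|x|^2$ for all $x\in X$;*

(iii) *$0$ is a limit of other local minimizers of $f$, and $f$ is convex on no neighborhood of $0$.*

In the terminology of [1], $\nabla f$ is a Lipschitz quotient mapping. The proof uses infinitely many coordinates in an essential way and gives no conclusion in $\mathbb R^n$.

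We start from a positive function that is strongly convex on one region and has exactly one negative direction elsewhere. Its gradient folds along the common boundary, so it is not open there. At a dense set of fold points we cut thin valleys, each running along a new coordinate axis. A valley supplies the missing gradient values near its vertex, and its sides create no new fold. To keep the function positive, the valley must end in a convex basin. The boundary of that basin is a new fold, which we treat in the same way. The main work is to make all constants independent of the generation.

Section 2 gives criteria for metric regularity. Section 3 constructs one valley. Section 4 iterates the construction, proves Theorem 1.1, and draws its consequences for stability.

## 2. Preliminaries

Let $\Phi:X\to X$ be Lipschitz.

**DEFINITION 2.1.** *The mapping $\Phi$ ascends at $x$ at rate $c>0$ if*

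$$\limsup_{\tilde x\to x}\frac{\langle e,\Phi(\tilde x)-\Phi(x)\rangle}{|\tilde x-x|}\ge c\quad\text{for every unit vector }e.$$

*The point $x$ is a $\kappa$-covering point if every $v$ near $\Phi(x)$ equals $\Phi(\tilde x)$ for some $\tilde x$ with $|\tilde x-x|\le\kappa|v-\Phi(x)|$.*

At a $\kappa$-covering point, $\Phi$ ascends at rate $1/\kappa$. The next lemma is a form of the slope criterion for metric regularity (cf. [7]).

**LEMMA 2.1.** *If $\Phi$ ascends at rate $c$ at every point, then $d(x,\Phi^{-1}(v))\le c^{-1}|\Phi(x)-v|$ for all $x,v$.*

*Proof.* Let $0<c'<c$. Ekeland's principle [5] gives a minimizer $x_1$ of $|\Phi(\cdot)-v|+c'|\cdot-x_1|$ with $c'|x_1-x|\le|\Phi(x)-v|$. Suppose that $\Phi(x_1)\ne v$, and let $e$ be the direction of $v-\Phi(x_1)$. Then

$$|\Phi(\tilde x)-v|=|\Phi(x_1)-v|-\langle e,\Phi(\tilde x)-\Phi(x_1)\rangle+O(|\tilde x-x_1|^2),$$

and ascent at $x_1$ contradicts minimality. Hence $\Phi(x_1)=v$. Let $c'\to c$. ∎

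**LEMMA 2.2.** *Let $\nabla g$ be $L$-Lipschitz near $x$, let $c>0$, and let $\Pi$ be a closed linear hyperplane. Suppose that, near $x$,*

$$\langle\nabla g(x_1)-\nabla g(x_2),x_1-x_2\rangle\ge c|x_1-x_2|^2\quad\text{whenever }x_1-x_2\in\Pi.\tag{2.1}$$

*Suppose also that for every $\tilde x$ near $x$ there is a unit vector $h$ with*

$$\limsup_{\tau\downarrow0}\ \tau^{-2}\big[g(\tilde x+\tau h)-g(\tilde x)-\tau\langle\nabla g(\tilde x),h\rangle\big]\le-c.\tag{2.2}$$

*Then $x$ is a $\kappa$-covering point of $\nabla g$, with $\kappa$ depending only on $c$ and $L$. The same is true without (2.2) if (2.1) holds with $\Pi=X$.*

*Proof.* The last assertion is standard. For the first, assume $x=0$ and $\nabla g(0)=0$, and let $\nu$ be a unit normal to $\Pi$. For small $p\in\Pi$ and $s\in\mathbb R$, the function $g(\cdot+s\nu)-\langle p,\cdot\rangle$ has a unique minimizer $z(p,s)$ in a fixed small ball of $\Pi$. It is Lipschitz in $(p,s)$, and $|z(p,s)|\le(|p|+L|s|)/c$.

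The minimum value $m_p(s)$ has the Lipschitz derivative $\langle\nabla g(z(p,s)+s\nu),\nu\rangle$. Where $m_p''(s)$ exists, (2.2) at $z(p,s)+s\nu$ gives $m_p''(s)\langle h,\nu\rangle^2\le-2c$. Thus $m_p''\le-2c$ almost everywhere. Since $|m_p'(0)|\le L|p|/c$, for small $p_0$ the equation $m_p'(s)=p_0$ has a solution with $2c|s|\le|p_0|+L|p|/c$. At the corresponding point, $\nabla g=p+p_0\nu$. ∎

**LEMMA 2.3.** *Suppose that all points near $x$ outside a nowhere dense set $\Omega$ are $\kappa$-covering points of $\Phi$. Suppose that $\Phi(\Omega)$ lies in the graph of a Lipschitz map from a subset of $M$ into $M^\perp$, where $M$ is a closed subspace of codimension two. Then $\Phi$ ascends at $x$ at rate $1/\kappa$.*

*Proof.* Fix a unit vector $e$, a small $\tau_0>0$, and a covering point $x_1$ near $x$. Consider the vectors $p\in M^\perp$ for which the segment $\Phi(x_1)+p+[0,\tau_0]e$ meets the graph. They form a Lipschitz image of a subset of $[0,\tau_0]$, which is null in the plane $M^\perp$. Hence there is $x_2$, arbitrarily close to $x$, such that $\Phi(x_2)+[0,\tau_0]e$ misses $\Phi(\Omega)$.

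In the closed set

$$\{(\tau,\tilde x):0\le\tau\le\tau_0,\ \Phi(\tilde x)=\Phi(x_2)+\tau e,\ |\tilde x-x_2|\le\kappa\tau\}$$

every $\tilde x$ is a $\kappa$-covering point. So wherever $\tau<\tau_0$, one can increase $\tau$ within this set by moving at most $1+\kappa$ times the increase. Ekeland's principle, applied to $-\tau$, gives a point with $\tau=\tau_0$. Let $x_2\to x$ and then $\tau_0\to0$. ∎

We call a $C^1$ function $g$ *piecewise $C^2$* if each point has a neighborhood covered by finitely many closed pieces, on each of which $g$ and $\nabla g$ agree with a $C^2$ function and its gradient. We write $dg$ and $g''=g''[h]$ for the first and second derivatives in a direction $h$. An inequality for $g''$ at $x$ is required for every piece containing $x$.

Along a segment, the derivative of $\nabla g$ is given almost everywhere by the Hessian of one of the pieces. Therefore, if $g''[h]\ge2c|h|^2$ at $x$ for all $h\in\Pi$, then (2.1) holds near $x$.

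## 3. Construction of a valley

Let $H=\ell^2$, with orthonormal basis $e_0,e_1,\dots$ and coordinates $x_0,x_1,\dots$. Put $H_j=\operatorname{span}\{e_0,\dots,e_j\}$ and $x^\perp=x-x_0e_0$.

We use nine positive parameters

$$1\gg\mu\gg\delta\gg\theta\gg\alpha\gg\eta\gg\varepsilon\gg\rho\gg R^{-1}\gg\sigma,$$

each chosen sufficiently small in terms of the preceding ones. They are the same for all valleys. Our conventions are as follows.

- The letters $c,C$ and the symbol $O(\cdot)$ involve only absolute constants.
- The letter $K$ denotes large constants that depend only on $\mu,\delta,\theta$.
- The symbol $o(1)$ denotes a quantity that can be made arbitrarily small, once $\mu,\dots,\varepsilon$ are fixed, by the choice of $\rho,R,\sigma$.
- A *uniform* constant depends only on the nine parameters.

Put

$$Q(x)=\tfrac12\big(|x^\perp|^2-\sigma x_0^2\big).$$

A function *bends down* at a point if (2.2) holds there with $c=\sigma^2/8$ for some unit vector $h$. The function $Q$ bends down everywhere.

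Fix a map $\pi:\{2,3,\dots\}\to\{1,2,\dots\}$ with $\pi(j)<j$ that takes every value infinitely often. We call $\pi(j)$ the parent of $j$. Let $Y_j$ be the closed span of the vectors $e_k$ for which $k$ is a proper descendant of $j$. Define $W_j$ on $Y_j$ by $W_je_k=\varepsilon^ne_k$ when $k$ lies $n$ generations below $j$. Let $Z_j$ be the orthogonal complement of $e_0$, $e_j$, and $Y_j$. In this section $j\ge2$ is fixed, and we write $Y,W,Z$.

The data of a valley are vectors $a,v,b\in H_{j-1}$ and $d\in e_j+H_{j-1}$ such that $a\ne0$, $b\perp e_0$, and

$$|d-e_j|\le2\alpha,\quad |b|\le\eta^{-1},\quad \eta\sigma|a|\le|v|\le\eta^{-1}|a|,\quad \beta:=\langle v,d\rangle\ge\eta^2|v|.\tag{3.1}$$

Its length is $\ell=R|a|$. Thus

$$|v|=o(\ell),\qquad\beta=o(\ell),\qquad\sigma^2\ell=o(\beta).\tag{3.2}$$

We write points and directions as

$$x=a+td+w+y,\quad w=se_0+z,\qquad h=Td+h_w+h_y,\quad h_w=h_se_0+h_z,$$

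with $z,h_z\in Z$ and $y,h_y\in Y$. Note that $t=x_j$. Put $x'=x-y$, $h'=h-h_y$, $\tau=t/\ell$, and $\vartheta(t)=\sqrt\rho+\sqrt{\theta\tau}$. Define two tubes:

$$N=\{0<t\le2\ell,\ |w|\le\vartheta(t)t,\ |Wy|\le2t\},$$

$$N^*=\{0<t<3\ell,\ |w|<10\vartheta(t)t,\ |Wy|<3t\}.$$

The cross-section of the valley is described by

$$m=\rho^2+\theta^2\tau^{1+\delta},\qquad k=\rho^4+\theta^2\tau+\rho^2|b|^2(1-\rho^2/m),$$

$$q=\frac{|z|^2}{m},\qquad r=\frac{s-\rho^2\langle b,z\rangle/m}{\sqrt k}.$$

By the Schur complement formula, $q+r^2=\langle S(t)^{-1}w,w\rangle$, where

$$S(t)=\begin{pmatrix}mI&\rho^2b\\ \rho^2b^{\mathsf T}&\rho^4+\theta^2\tau+\rho^2|b|^2\end{pmatrix}\quad\text{on }Z\oplus\mathbb Re_0.$$

We have $S(0)>0$, $0\le tS'\le(1+\delta)S$, and $0\le t^2S''\le2\delta S$. At height $t$ we use the norm

$$\|h\|^2=T^2+\langle S(t)^{-1}h_w,h_w\rangle+|Wh_y|^2.$$

It satisfies

$$|h_w|\le C(\rho/\eta+\theta\sqrt\tau)\|h\|.\tag{3.3}$$

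**DEFINITION 3.1.** *A function $F:H\to\mathbb R$ with Lipschitz gradient is admissible for $(a,v,b,d)$ if $\nabla F(a)=v$, $F\ge\sigma^2|\cdot|^2$, $F$ is piecewise $C^2$ on $N^*$, and the following hold at each $x\in N^*$:*

(A1) *$|F''[h]-T^2-|h_y|^2|\le\delta\|h\|^2$ for all $h$.*

(A2) *Either $F=Q$ near $x$, or $t\le\ell/\sqrt R$ and $F''[h]\ge\eta|h|^2$ whenever $|h_s-\langle b,h_z\rangle|\le\eta|h|$.*

(A3) *$F$ bends down at $x$.*

Let $F$ be admissible. Define

$$\varphi(t)=F(a)+\beta t-\tfrac12\sigma^2t^2-\tfrac12\delta(t-t_1)_+^2+4(t-\ell)_+^2,$$

$$V_0=\varphi(t)+\langle v,w\rangle+q+\tfrac12|y|^2+|Wy|^2,\qquad V=V_0+r^2.$$

Here $t_0=(1+\sigma)\ell$, and $t_1$ is determined by

$$\delta(t_0-t_1)=\beta+8\sigma\ell-\sigma^2t_0-\tfrac14\langle S'(t_0)v,v\rangle.$$

The last two terms are $o(\beta)$, so $0<\ell-t_1\le(\beta+8\sigma\ell)/\delta=o(\ell)$. This choice makes

$$x^\circ=a+t_0d-\tfrac12S(t_0)v$$

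a critical point of $V$. Direct differentiation gives

$$V''=|h_y|^2+2|Wh_y|^2+2\big|S^{-1/2}(h_w-TS'S^{-1}w)\big|^2+\big(\varphi''-\langle S''S^{-1}w,S^{-1}w\rangle\big)T^2.\tag{3.4}$$

So $V$ has a slightly negative direction when $t<\ell$. On a convex set $\{\ell\le t\le2\ell,\ |w|\le C\theta\ell\}$, it is strongly convex with modulus $c$ and has a $K$-Lipschitz gradient.

We will replace $F$ by $V$ near the axis. Put

$$u=F-V_0+2\mu^2t^2,\qquad N^0=\{0<t\le2\ell,\ q+|Wy|^2+2\mu t|r|\le t^2\}.$$

By (3.3), $N^0\subset N$. The construction commutes with dilations of $H$, with functions rescaled quadratically. In pointwise computations we may therefore assume $t=1$. We then use the notation

$$A=\frac{m'}{m},\qquad \gamma=1-\frac{\theta^2\tau}{2(\rho^4+\theta^2\tau)},\qquad \Delta=8(t-\ell)_+,$$

$$\zeta=\Big(\frac z{\sqrt m},Wy\Big),\qquad D=\Big(\frac{h_z-ATz}{\sqrt m},Wh_y\Big).$$

Observe that $\frac12\le\gamma\le1$ and $0\le A\le2-2\gamma+\delta$. Let $g(t)=t/\sqrt{k(t)}$. Let $\mathbf 1$ equal $1$ on pieces with $t\ge\ell$ and $0$ on pieces with $t\le\ell$.

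**LEMMA 3.1.** *At a point of $N^0$ with $t=1$,*

$$\begin{aligned}
u&=\tfrac12-\tfrac1{16}\Delta^2-|\zeta|^2+2\mu^2+O(\delta/\mu^2),\\
du&=(1-\Delta-Aq)T-2\langle\zeta,D\rangle+O(\mu^2|T|+\delta\|h\|/\mu),\\
V_0''&=|h_y|^2+2|D|^2+(8\cdot\mathbf 1+O(\delta))T^2,\\
(tr)''&=2\gamma T\,d(tr)-\big(2\gamma-(1-\gamma)^2\big)rT^2+o(1)\|h\|^2.
\end{aligned}$$

*Moreover, $g'/g=\gamma+o(1)$, and*

$$\|h\|\le C(|T|+|D|+|dr|+|rT|),\qquad |T|+|D|+|dr|\le C(1+|r|)\|h\|.$$

*Proof.* Let $E=F-F(a)-\langle v,x-a\rangle-\frac12(t^2+|y|^2)$. The norm of $h$ at height $\tilde t<1$ is at most $\tilde t^{-(1+\delta)/2}$ times its norm at height $1$. Integrate (A1) along the axis and then across the section, whose radius in $\|\cdot\|$ is at most $C/\mu$. This gives $|dE|\le C\delta\|h\|/\mu$ and $|E|\le C\delta/\mu^2$. The first three formulas follow, because

$$d(q+|Wy|^2)=2\langle\zeta,D\rangle+AqT,\qquad(q+|Wy|^2)''=2|D|^2-(m''/m)qT^2.$$

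For the rest, put $\Xi=\theta^2\tau^{1+\delta}/\rho^2$ and $\psi=1-\rho^2/m=\Xi/(1+\Xi)$. Then $|\psi'|+|\psi''|\le C\Xi/(1+\Xi)^2$, and

$$\rho^2\min\{\Xi,1\}\le\theta^2\tau\,(\rho/\theta)^{2\delta/(1+\delta)}=o(k).$$

Hence $k$ and its first two derivatives differ by $o(k)$ from those of the affine function $\rho^4+\theta^2\tau$. Also $|b|\sqrt m\,(|\psi'|+|\psi''|)=o(\sqrt k)$. In differentiating

$$tr=g(t)\big(s-(1-\psi)\langle b,z\rangle\big),$$

we may thus treat $\psi$ as constant and $k$ as affine, up to the stated errors. For affine $k$ one has $g'/g=\gamma$ and $g''/g=\gamma^2-1+2(1-\gamma)^2$. This yields the formula for $(tr)''$. Likewise,

$$dr=\frac{h_s-(1-\psi)\langle b,h_z\rangle}{\sqrt k}-(1-\gamma)rT+o(1)|T|,$$

which gives the norm comparisons. ∎

To join $V$ to $F$ we use the Huber function $\Psi(p,r)=\max_{|\tilde p|\le p}(2\tilde pr-\tilde p^2)$. It equals $r^2$ for $|r|\le p$ and $2p|r|-p^2$ otherwise. Define

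$$G^0=\max_{0\le\lambda\le1}\big\{\lambda u-2\lambda^2\mu^2t^2-\Psi(\lambda\mu t,r)\big\}\quad\text{on }N^0.\tag{3.5}$$

Put $G^0=0$ elsewhere and $f^0=F-G^0$. The expression in braces is $C^1$ and strictly concave in $\lambda$. From now on $\lambda$ denotes its maximizer.

We have $G^0>0$ exactly where $u>2\mu t|r|$. Let $\Sigma=\{x\in N^0:u\ge2\mu t|r|\}$. By Lemma 3.1,

$$q+|Wy|^2+2\mu t|r|+4(t-\ell)_+^2\le(\tfrac12+3\mu^2)t^2\quad\text{on }\Sigma.\tag{3.6}$$

Thus $\Sigma$ lies in the interior of $N^0$. On $\Sigma$ we have $t<1.6\ell$, so $\Delta\le3$ after normalization.

Put $\xi_\pm=u\mp2\mu tr$. The set $\Sigma$ is covered by three closed sets, on which $G^0$ is as follows.

| Set | $\lambda$ | $G^0$ if $\lambda<1$ | $G^0$ if $\lambda=1$ |
|---|---|---|---|
| $P_0=\{\lvert r\rvert\le\lambda\mu t\}$ | $\min\{1,u/(4\mu^2t^2)\}$ | $u^2/(8\mu^2t^2)-r^2$ | $F-V$ |
| $P_\pm=\{\pm r\ge\lambda\mu t\}$ | $\min\{1,\xi_\pm/(2\mu^2t^2)\}$ | $\xi_\pm^2/(4\mu^2t^2)$ | $\xi_\pm-\mu^2t^2$ |

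In particular, $f^0$ is piecewise $C^2$ on $N^*$. We call $P_+\cap P_-=\{u=r=0\}$ the *rim*. The *basin* is

$$I^0=\{x\in\Sigma:\chi_1,\chi_2,\chi_3\le0\},$$

where $\chi_1=\ell-t$, $\chi_2=(4\mu^2t^2-u)/\ell$, and $\chi_3=|r|-\mu t$.

**LEMMA 3.2.** *$f^0\ge\sigma^2|\cdot|^2$.*

*Proof.* By (3.2), $\delta(\ell-t_1)^2=o(\beta\ell)$. Since $t_1\ge\ell/2$ and $\frac12(t-t_1)_+^2\le(t-\ell)_+^2+(\ell-t_1)^2$, we get $\varphi(t)\ge F(a)+\beta t/2$ on $[0,2\ell]$. On $\Sigma$,

$$f^0=(1-\lambda)(F-2\lambda\mu^2t^2)+\lambda V_0+\Psi(\lambda\mu t,r).$$

The bound on $E$ gives

$$F-2\lambda\mu^2t^2\ge F(a)+\beta t+\langle v,w\rangle+\tfrac14t^2+\tfrac12|y|^2.$$

If $t\le\ell/\sqrt R$, then $|w|=o(t)$, so $|\langle v,w\rangle|\le\beta t/4$.

If $t>\ell/\sqrt R$, then $|v|=o(t)$, so $|\langle v,w\rangle|\le t^2/4$. In this case $\tilde p=-\lambda\sqrt k\,v_0/2$ is allowed in the definition of $\Psi$. Since $|w-\sqrt k\,re_0|\le2\sqrt q$, we obtain

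$$\lambda(\langle v,w\rangle+q)+\Psi(\lambda\mu t,r)\ge-2\lambda|v|^2\ge-\lambda\beta t/4.$$

In both cases $f^0\ge F(a)+\beta t/4+|y|^2/2$. Finally, $|x|^2\le|a|^2+12\ell t+|y|^2$ and $\sigma^2\ell=o(\beta)$. ∎

The next lemma shows that there is no fold outside the basin. Define the linear forms

$$\omega_\pm=g\,d(\xi_\pm/g)=d\xi_\pm-(g'/g)\,\xi_\pm T.$$

**LEMMA 3.3.** *Let $x\in\Sigma$.*

(i) *If $\omega_\pm(h)=0$, then $F''[h]\ge\sigma|h|^2$. If also $x\notin P_\mp$, then on each piece*

$$(f^0)''[h]\ge(1-\lambda)F''[h]+c\lambda|h|^2.$$

(ii) *If $|Wy|\le\ell/5$, $u\le4\mu^2t^2$, and $|r|\le\mu t$, then there is $h$ with $h_y=0$, $dr=0$, $\|h\|\le C$, $|h|\le2$, and $|du|\ge t/10$.*

(iii) *If $|Wy|\le\ell/5$, $\lambda>0$, and $x\notin I^0$, then $f^0$ bends down at $x$ in a direction with $h_y=0$.*

*Proof.* Assume $t=1$, and write $J=\pm2\mu tr$ and $\xi=\xi_\pm$. The table gives, on $P_0$ and on $P_\pm$ respectively,

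$$(f^0)''=(1-\lambda)F''+\lambda V_0''+(r^2)''-\Big[\Big(\frac{du}{2\mu}-4\lambda\mu T\Big)^2\Big]+O(\lambda\mu^2T^2),\tag{3.7}$$

$$(f^0)''=(1-\lambda)F''+\lambda(V_0''+J'')-\Big[\frac12\Big(\frac{d\xi}{\mu}-4\lambda\mu T\Big)^2\Big]+O(\lambda\mu^2T^2).\tag{3.8}$$

The terms in square brackets are absent on the pieces where $\lambda=1$. On the piece outside $\Sigma$ we have $f^0=F$ and $\lambda=0$.

(i) The equation $\omega_\pm(h)=0$ reads

$$dJ=du-(\gamma+o(1))\xi T.\tag{3.9}$$

By Lemma 3.1 it implies $\|h\|\le C(|T|+|D|)/\mu$. Consequently

$$|h_s-\rho^2\langle b,h_z\rangle/m|\le C\sqrt k\,|h^\perp|/(\mu\rho).$$

Thus $|h_0|/|h^\perp|$ is bounded independently of $\sigma$, and $Q''[h]\ge\sigma|h|^2$. If $t\le\ell/\sqrt R$, then $k\le2\rho^4$ and $\rho^2/m=1-o(1)$, so $|h_s-\langle b,h_z\rangle|=o(1)|h|$. The first assertion now follows from (A2).

On $P_\pm$, substitute (3.9) into Lemma 3.1 and complete the square:

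$$V_0''+J''=|h_y|^2+2|D-\gamma T\zeta|^2+\mathcal BT^2+O(\mu)(T^2+|D|^2),$$

where

$$\mathcal B=(8\cdot\mathbf 1-2\gamma\Delta)+2\gamma-2\gamma Aq-2\gamma^2|\zeta|^2-2\gamma^2\xi-\big(2\gamma-(1-\gamma)^2\big)J.$$

The first term is nonnegative. The numbers $|\zeta|^2$, $\xi$, and $J$ are nonnegative, with sum at most $\frac12+3\mu^2$. Since $q\le|\zeta|^2$ and $A\le2-2\gamma+\delta$, each of them is subtracted with a coefficient at most $2\gamma(2-\gamma)+2\delta$. Hence

$$\mathcal B\ge2\gamma-\gamma(2-\gamma)-O(\mu)=\gamma^2-O(\mu)\ge\tfrac15.$$

Where the bracket in (3.8) is present, $\xi=2\lambda\mu^2$, so by (3.9) the bracket is $O(\lambda^2\mu^2T^2)$. By (3.3), $|h|^2\le C(|h_y|^2+T^2+|D|^2)$. This proves the inequality on $P_\pm$.

On $P_0$ we have $|r|\le\lambda\mu$, so $(r^2)''=2(dr)^2+O(\lambda\mu)\|h\|^2$. Where the bracket in (3.7) is present, $\xi=O(\lambda\mu^2)$, and (3.9) shows that the bracket equals $(dr+O(\lambda\mu)T)^2$. Therefore

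$$(f^0)''\ge(1-\lambda)F''+\lambda\big(|h_y|^2+2|D|^2+(dr)^2+8\cdot\mathbf 1\,T^2-C\mu\|h\|^2\big).$$

This suffices if $\mathbf 1=1$. Otherwise $\Delta=0$, and (3.9) gives

$$(1-Aq-\gamma\xi)T=2\langle\zeta,D\rangle+O(\mu)\|h\|.$$

The coefficient on the left is at least $\frac12-O(\mu)$. So $|T|\le C|D|+C\mu\|h\|$, and the inequality follows again.

(ii) We may prescribe $T$, the first component of $D$, and $dr$ independently. If $t\le\ell$, take $T=1$ and $D=0$. If $t>\ell$ and $q\ge1/100$, take $T=0$ and $D=(z/|z|,0)$. In the remaining case, $|\zeta|^2\le1/100+1/25$ and $u=O(\mu^2)$ force $\Delta>2$, and we take $T=1$ and $D=0$. In each case Lemma 3.1 gives $|du|\ge1/10$.

(iii) It suffices to find a suitable negative direction for a majorant of $f^0$ that touches it at $x$. Majorants arise by fixing a choice of $\lambda$ in (3.5) and by using $\Psi\le r^2$. There are four cases.

- If $x\in P_0$ and $\lambda=1$, then $t<\ell$ and $V$ is a majorant. For $h=d+S'S^{-1}w$, formula (3.4) gives $V''\le-\sigma^2$.
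- If $x\in P_0$ and $\lambda<1$, then $F-u^2/(8\mu^2t^2)+r^2$ is a local majorant. For $h$ as in (ii), its second derivative (3.7) is at most $C-c/\mu^2<-1$.
- If $x\notin P_0$ and $\lambda<1$, take $h=\sqrt k\,e_0$. Then (3.8) equals $-2+O(\mu)$.
- If $x\notin P_0$ and $\lambda=1$, then $V_0+J-\mu^2t^2$ is a local majorant. For $T=1$, $D=0$, and $dJ=-20$, its second derivative is less than $-1$.

In every case $|h|\le2$, by (3.3). ∎

It remains to close the valley in the directions of $Y$. Fix a smooth nonincreasing function $\Lambda_0$ that equals $1$ exactly on $[0,1/10]$ and vanishes exactly on $[1/5,\infty)$. Put $\Lambda(x)=\Lambda_0(|Wy|/\ell)$ and $a^+=a+\ell d$. Where $\Lambda>0$, define

$$\Theta x=a^++\frac{x'-a^+}{\Lambda(x)}+y,\qquad G(x)=\Lambda(x)^2G^0(\Theta x).$$

Put $G=0$ elsewhere. The function obtained by cutting the valley is

$$f=F-G.$$

Let $B$ be the set of $x$ with $\Lambda(x)>0$, $\Theta x\in I^0$, and $\max_i\chi_i(\Theta x)=0$. Let $I$ be the closure of $\Theta^{-1}(I^0)$. The only points added in taking this closure are the *tips* $a^++y$ with $|Wy|=\ell/5$, and they belong to $\overline B$. We have $t\ge\ell$ on $I$.

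By (3.3) and (3.6), both $\Theta^{-1}(\Sigma)$ and $I$ lie in $N$. Moreover,

$$\operatorname{supp}G\subset N\cup\{a\},\qquad |x'-a^+|\le2\Lambda(x)\ell\quad\text{on }\operatorname{supp}G.\tag{3.10}$$

Call $x\in\Theta^{-1}(\Sigma)$ *far* if $t(\Theta x)\ge\ell/9$. Near every other point of $\Theta^{-1}(\Sigma)$ we have $\Lambda=1$, by (3.6). Near a far point and near its image under $\Theta$ we have $F=Q$.

On the set $\{\ell/10\le t\le2\ell,\ |w|\le20\ell,\ |Wy|\le\ell\}$ we compute $u$ with $Q$ in place of $F$. On this set, let $\nu_\pm\in Y^\perp$ represent the restriction of $\omega_\pm/\omega_\pm(e_0)$ to $Y^\perp$. The constants $K$ in the next lemma do not depend on $\alpha,\eta,\varepsilon,\rho,R,\sigma$. This is what makes the iteration possible.

**LEMMA 3.4.** (i) *On the set above, $\partial_su=o(\ell)$ and $|\nu_\pm|\le K$. The vector $\nu_\pm$ is $(K/\ell)$-Lipschitz in $(x',Wy)$ and $(o(1)/\ell)$-Lipschitz in $s$.*

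(ii) *At far points, $G\le K\ell^2$, $|\nabla G|\le K\ell$, and $|G''[h]|\le K(|h'|^2+|Wh_y|^2)$.*

(iii) *At a far point $x$ with $\Theta x\notin P_\mp$,*

$$f''[h]\ge K^{-1}|h|^2-K\langle\nu_\pm(\Theta x),h\rangle^2\quad\text{for all }h.$$

*Proof.* Here $m$ and $k$ are comparable to $\theta^2$, and $u$ depends on $y$ only through the term $-|Wy|^2$. As functions of $(x',Wy)$, both $u/\ell$ and $r$ have gradients that are bounded by $K$ and $(K/\ell)$-Lipschitz. Also $\partial_su=-\sigma x_0-v_0=o(\ell)$. Assertion (i) follows from

$$\omega_\pm=du-(g'/g)uT\mp2\mu g\,d\big(s-\rho^2\langle b,z\rangle/m\big).$$

The table gives the bounds in (ii) for $G^0$. They pass to $G$ by the chain rule, because each differentiation of $G^0\circ\Theta$ costs at most one factor $1/\Lambda$, by (3.10).

For fixed $y$, the Hessians of $G$ at $x$ are those of $G^0$ at $\Theta x$. Since $|Wh_y|\le\varepsilon|h_y|$, we obtain

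$$f''(x)[h]=(f^0)''(\Theta x)[h']+|h_y|^2+O(K\varepsilon)|h|^2.\tag{3.11}$$

If $h'\perp\nu_\pm$, then $|h'_0|\le K|(h')^\perp|$, so $Q''[h']\ge|h'|^2/K$. By Lemma 3.3(i), the first form on the right of (3.11) is at least $|h'|^2/K$ on this hyperplane. Its norm is at most $K$. This proves (iii). ∎

**PROPOSITION 3.1.** *There are uniform constants $L,c_*>0$ with the following properties.*

(i) *$f\ge\sigma^2|\cdot|^2$, and $\operatorname{Lip}\nabla f\le\max\{\operatorname{Lip}\nabla F,L\}$. Both $G$ and $\nabla G$ vanish outside $N$.*

(ii) *$f$ bends down on $N^*\setminus I$, and $\nabla f$ ascends at rate $c_*$ on $N^*\setminus\overline B$.*

(iii) *If $e\in H_{j-1}$, $|e|\le1$, and $0<t<\ell$, then*

$$\langle e,\nabla f(a+td+c_*te)-v\rangle\ge c_*t|e|^2.$$

*Proof.* (i) Where $\Lambda=1$, use Lemma 3.2. At the other points with $G>0$ we have $|y|\ge\ell/(10\varepsilon)$ and $f\ge|y|^2/2-K\ell^2\ge|x|^2/4$.

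On $\{G>0\}$ the Hessians of $f$ and $G$ are uniformly bounded, by (A1), (3.7), (3.8), and Lemma 3.4. Both $G$ and $\nabla G$ tend to zero at $a$ and at the tips. Hence $G$ is $C^1$, and $\nabla G=0$ wherever $G=0$. Integration along segments gives the Lipschitz bound.

(ii) Where $G=0$, the function $F$ is a touching majorant, so $f$ bends down by (A3). At the other points outside $I$, apply Lemma 3.3(iii) at $\Theta x$. Its directions have $h_y=0$, and second-order behavior in such directions is preserved by the rescaling.

We claim that every point of $N^*$ outside $\overline B$ and outside $\Omega=\Theta^{-1}(\text{rim})$ is a covering point with a uniform constant. This follows from Lemma 2.2 in each of three cases.

- Outside $\operatorname{supp}G$, use (A2) and (A3).
- On $I\setminus\overline B$, the function $f$ is locally strongly convex, by (3.4) and (3.11).
- At any remaining point, $\Theta x$ misses $P_+$ or $P_-$. Lemma 3.4(iii) at far points, and Lemma 3.3(i) at the others, gives a hyperplane for (2.1). Since $I$ is closed, $f$ bends down at all nearby points.

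Now let $x\in\Omega$. By Lemma 3.3(ii), $\Omega$ is a $C^1$ submanifold of codimension two, and $\nabla f=\nabla F$ on it. If $x$ is far, then $\nabla F=\nabla Q$ near $x$, and this is a linear isomorphism. So Lemma 2.3 applies to the part of $\Omega$ near $x$.

If $x$ is not far, the tangent space $M$ of $\Omega$ at $x$ lies in $\ker\omega_+$, and $F''\ge\sigma|\cdot|^2$ on $M$. Chords of $\Omega$ near $x$ are almost parallel to $M$. Writing $P_M$ for the orthogonal projection, we get

$$|P_M(\nabla F(x_1)-\nabla F(x_2))|\ge\tfrac12\sigma|x_1-x_2|\quad\text{for }x_1,x_2\in\Omega\text{ near }x.$$

Lemma 2.3 applies again.

(iii) For small uniform $c_*$, the point in question has $q+r^2\le\mu^2t^2/4$ and $y=0$. Hence $f=V$ near it. The left side equals $2c_*t\langle S^{-1}e,e\rangle$, and $S\le I$. ∎

## 4. Metric regularity without tilt stability

We begin with the function

$$f_1=Q+\sigma\Gamma,\qquad\Gamma(x)=\begin{cases}0,&|x_0|\le|x^\perp|,\\ 2(|x_0|-|x^\perp|)^2,&|x^\perp|\le|x_0|\le2|x^\perp|,\\ x_0^2-2|x^\perp|^2,&2|x^\perp|\le|x_0|.\end{cases}$$

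Its gradient is Lipschitz, and $f_1\ge\sigma^2|\cdot|^2$. Put

$$I_1=\{|x_0|\ge|x^\perp|\},\qquad B_1=\{|x_0|=|x^\perp|>0\},\qquad G_1=0.$$

In the interior of $I_1$ we have $\Gamma''[h]\ge\frac32h_0^2-C|h^\perp|^2$, so $f_1''[h]\ge\sigma|h|^2/2$. Outside $I_1$ we have $f_1=Q$. Thus $\nabla f_1$ ascends at a uniform rate off $\overline{B_1}$.

For $j\ge2$ we will obtain $f_j=f_{j-1}-G_j$ by cutting a valley with vertex $a_j\in B_{\pi(j)}$. The objects of Section 3 for this valley carry the subscript $j$.

**LEMMA 4.1.** *Let $i=\pi(j)$, and suppose that $f_i$ has been constructed. Let $a_j\in B_i\cap H_{j-1}$ and $v_j=\nabla f_i(a_j)$. Then $v_j\in H_{j-1}$, and there are $b_j,d_j$ satisfying (3.1) such that $N_j^*\cap I_i=\emptyset$. Moreover, on $N_j^*$ the function $Q-G_i$ is piecewise $C^2$ and satisfies (A1)–(A3) for these data.*

*Proof.* For any data satisfying (3.1), in the coordinates of valley $j$,

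$$|Q''[h]-T^2-|h_y|^2|\le(2\alpha|T|+|h_w|)^2\le\tfrac12\delta\|h\|^2.\tag{4.1}$$

First let $i=1$, and write $a=a_j$ and $\iota=\operatorname{sign}a_0$. Take $b_j=0$ and $d_j=e_j+\eta(a/|a|-\iota e_0)$. Then $v_j=\nabla Q(a)$, and (3.1) is immediate. Let $x\in N_j^*$. If $t\le2|a|$, then $x_0$ has sign $\iota$, and

$$|x^\perp|-|x_0|\ge\big\langle a^\perp/|a^\perp|-\iota e_0,\,x\big\rangle=\eta t-o(t)>0.$$

If $t>2|a|$, then $|x_0|<t=x_j$. So $x\notin I_1$. The remaining assertions follow from (4.1).

Now let $i\ge2$. Symbols without subscript refer to valley $i$. Put $\hat a=\Theta a_j$ and $\Lambda_*=\Lambda(a_j)>0$.

*Choice of the data.* Choose $\iota=\pm1$ with $\iota\,\partial_sV(\hat a)\ge0$. Since $\partial_sV=v_0+2r/\sqrt k$, we have $\iota r(\hat a)\ge-o(\ell)$.

Let $\chi$ be one of $\chi_1,\chi_2,\chi_3$ that vanishes at $\hat a$. If $\chi=\chi_3$, then $\iota$ is the sign of $r(\hat a)$. The gradient of $\chi$ with respect to $x'$ at $\hat a$ has norm at least $1/K$; for $\chi_2$ this follows from Lemma 3.3(ii). Let $n_0$ be its direction. We claim that

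$$|v_j|\le K|a_j-x^\circ|,\qquad\langle v_j,a_j-x^\circ\rangle\ge c|a_j-x^\circ|^2,\tag{4.2}$$

$$c\sigma|a_j|\le|a_j-x^\circ|\le3|a_j|,\qquad\langle n_0,a_j-x^\circ\rangle\ge-C\varepsilon|a_j-x^\circ|.\tag{4.3}$$

Suppose that $\Lambda_*<1$. The $Y$-component $y$ of $a_j$ has $|y|\ge\ell/(10\varepsilon)$. Also $a_j=y+O(\ell)$, $x^\circ=O(\ell)$, $v_j=y+O(K\ell)$, and $n_0\perp y$. All the estimates follow.

Suppose that $\Lambda_*=1$. Then $v_j=\nabla V(a_j)$, and (4.2) follows from (3.4) and $\nabla V(x^\circ)=0$. We have $|a_j-x^\circ|\ge\sigma\ell$ if $\chi=\chi_1$, and $|a_j-x^\circ|\ge\ell/K$ otherwise. Together with $|a_j|\ge\ell$ and $|x^\circ|\le2\ell$, this gives the first part of (4.3). For the second part, the derivative of $\chi$ at $a_j$ in the direction $a_j'-x^\circ$ is positive in each case.

- For $\chi_1$ it equals $\sigma\ell$.
- The function $\ell\chi_2=V_0-Q+2\mu^2t^2$ is convex in $x'$ on $\{\ell\le t\le2\ell,\ |w|\le C\theta\ell\}$. Indeed, there $V_0''[h']\ge6T^2+2|h_z|^2\ge Q''[h']$. It vanishes at $a_j$ and is negative at $x^\circ+y$.
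- For $\chi_3$ the derivative equals $\mu\big(t-\frac32(t-\ell)\big)+o(\ell)$, which is positive since $t<1.6\ell$.

This proves the claim.

By (4.2) and (4.3), there is $K_1$, depending only on $\mu,\delta,\theta$, such that

$$n=\frac{a_j-x^\circ}{|a_j-x^\circ|}+\frac{n_0}{K_1}$$

satisfies $\langle v_j,n\rangle\ge|v_j|/K$ and $\langle n_0,n\rangle\ge1/K$. Define

$$d_j=e_j+\alpha\iota e_0+\eta n,\qquad b_j=e_0-\nu_\iota(\hat a).$$

The functions involved are even in every coordinate of index greater than $i$. Hence $v_j,n,b_j\in H_{j-1}$. The number $\iota\langle v_j,e_0\rangle$ is nonnegative if $\Lambda_*=1$, and at least $-K\varepsilon|v_j|$ otherwise. So $\langle v_j,d_j\rangle\ge\eta^2|v_j|$. The rest of (3.1) follows from (4.2), (4.3), and Lemma 3.4(i).

*Passage through the parent.* Let $x\in N_j^*\cap\operatorname{supp}G_i$, and put $t_j=x_j$. Since $\varepsilon t_j\le\ell/5$ and $\ell_j\ge R\ell$, we have $t_j\le\ell_j/\sqrt R$ and $\vartheta_j(t_j)=o(1)$.

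On $Y_j$ we have $W_i=\varepsilon W_j$. So $Wy$ changes by at most $C\varepsilon t_j$ between $a_j$ and $x$, and $|\Lambda(x)-\Lambda_*|\le C\varepsilon t_j/\ell$. Meanwhile the $e_0$-coordinate changes by at least $\alpha t_j/2$. By (3.10),

$$t_j\le10\Lambda_*\ell/\alpha.$$

In particular $\Lambda(x)>0$, and

$$(\Theta x)'-\hat a'=\frac{t_j}{\Lambda_*}\big(\alpha\iota e_0+\eta n'+O(\varepsilon)\big).$$

We move from $\hat a$ to $\Theta x$ in two steps. The second step is the displacement $\alpha\iota t_je_0/\Lambda_*$, of length at most $10\ell$. The first step is the remainder, of size at most $C\eta\ell/\alpha$ in the variables $(x',Wy)$.

The first step increases $\chi$ by at least $(t_j/\Lambda_*)(\eta/K-K\eta^2/\alpha-K\varepsilon)$. The second decreases it by at most $o(1)t_j/\Lambda_*$. Thus $\chi(\Theta x)>0$, and $x\notin I_i$. Since $I_i\subset\operatorname{supp}G_i$, we conclude that $N_j^*\cap I_i=\emptyset$.

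The same two steps show that $x$ is far, and that at $\Theta x$

$$u\ge3\mu^2t^2,\qquad\iota r\ge-K\eta\ell/\alpha,\qquad|\nu_\iota-\nu_\iota(\hat a)|\le K\eta/\alpha.$$

Hence $\Theta x\notin P_{-\iota}$. Lemma 3.4(iii) gives

$$(Q-G_i)''[h]\ge K^{-1}|h|^2-K\langle e_0-b_j,h\rangle^2.$$

In the coordinates of valley $j$,

$$\langle e_0-b_j,h\rangle=h_s-\langle b_j,h_z\rangle+O(K\alpha)|T|.$$

This proves (A2) at $x$. In the same coordinates $|h_w|=o(1)\|h\|$, so Lemma 3.4(ii) gives $|G_i''[h]|\le K\alpha^2\|h\|^2$. Together with (4.1), this proves (A1). Proposition 3.1(ii) gives (A3).

Near any other point of $N_j^*$ we have $Q-G_i=Q$, and (A1)–(A3) are clear. ∎

The next lemma shows that a new valley meets no earlier valley except its parent. This is where infinite dimensionality is needed.

**LEMMA 4.2.** *Suppose that valleys $2,\dots,j-1$ and the data of valley $j$ have been chosen by Lemma 4.1. Then*

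(i) *$N_j^*\cap N_k=\emptyset$ for $2\le k<j$ with $k\ne\pi(j)$;*

(ii) *$N_j^*\cap I_k=\emptyset$ for $1\le k<j$.*

*Proof.* We use induction on $j$. Let $x\in N_j^*$ and $i=\pi(j)$. For every valley $k$, the component of $\tilde x-a_k$ orthogonal to $e_k$ and $Y_k$ has norm at most $C\sqrt\theta\,\tilde x_k$ when $\tilde x\in N_k^*$. If $i\ge2$, then $(a_j)_i\ge\ell_i$, and so

$$\max\{x_i,x_j\}\ge\tfrac12\max\{\ell_i,x_j\}.\tag{4.4}$$

(i) Suppose that $x\in N_k$. First assume that $k$ is an ancestor of $j$. Then $i$ lies $n\ge1$ generations below $k$. The bound $|W_ky|\le4\ell_k$ gives $\max\{x_i,x_j\}\le4\varepsilon^{-n-1}\ell_k$. This contradicts (4.4), because $\ell_i\ge R^n\ell_k$.

Now assume that $k$ is not an ancestor of $j$. Among $j$ and its ancestors, let $p$ be the smallest index greater than $k$. Then $\pi(p)<k$. Let $P$ be the orthogonal projection onto $\mathbb Re_p\oplus Y_p$. These coordinates have indices greater than $k$ and are not descendants of $k$. Therefore

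$$|Px|\le\vartheta_k(x_k)\,x_k.$$

We also have

$$|x-a_p|\le2|Px|.\tag{4.5}$$

To see this, note that $Pa_p=0$. If $p=j$, then $|(1-P)(x-a_p)|\le C\sqrt\theta\,x_j$. If $p\ne j$, add the displacements along the chain from $p$ to $j$. The lengths increase geometrically, so $|(1-P)(x-a_p)|\le C\sqrt\theta\,(\ell_i+x_j)$. Then (4.4) gives (4.5).

Thus $a_p$ is within $2\vartheta_k(x_k)x_k$ of the point $x\in N_k$. By the definition of the tubes, $a_p\in N_k^*$. But $a_p\in I_{\pi(p)}$ and $\pi(p)<k$, which contradicts (ii) for valley $k$.

(ii) For $k=i$ this is Lemma 4.1. For other $k\ge2$ it follows from (i). If $k=1$ and $i\ge2$, then $|x_0|\le|a_i|+C\sqrt\theta\,(\ell_i+x_j)$. By (4.4), this is less than $|x^\perp|$. ∎

*Proof of Theorem 1.1.* It suffices to treat $X=H$. In a larger space, add half the squared norm on the orthogonal complement of a copy of $H$.

*The function.* Membership in $B_i$ depends on the coordinates of index greater than $i$ only through at most two norms: that of their $Z_i$-part and $|W_iy|$ if $i\ge2$, and their Euclidean norm if $i=1$. So finitely supported points are dense in $B_i$. Also $B_i\cap H_i\ne\emptyset$. Since $i$ has infinitely many children, we can assign to each child $j$ a vertex $a_j\in B_i\cap H_{j-1}$ so that every point of $\overline{B_i}$ is a cluster point of these vertices. Repetitions are allowed.

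Suppose that $f_1,\dots,f_{j-1}$ have been constructed, and choose the data of valley $j$ by Lemma 4.1. By Lemma 4.2, $f_{j-1}=Q-G_{\pi(j)}$ on $N_j^*$ and $\nabla f_{j-1}(a_j)=v_j$. Hence $f_{j-1}$ is admissible, and Section 3 defines $f_j=f_{j-1}-G_j$.

Two tubes $N_j,N_k$ meet only if one index is the parent of the other. So each point lies in at most two of them, and the sequences $f_j(x)$ and $\nabla f_j(x)$ are eventually constant. By Proposition 3.1(i), the limit $f$ has a Lipschitz gradient and satisfies $f\ge\sigma^2|\cdot|^2$. On $H_j$ we have $f=f_j$ and $\nabla f=\nabla f_j$, because later tubes miss $H_j$. In particular $f(0)=0$, which proves (ii).

*Metric regularity.* By Lemma 2.1, it suffices to show that $\nabla f$ ascends at a uniform rate at every $x$. Fix a unit vector $e$.

If $x=0$, then $f(\tau e)\ge\sigma^2\tau^2$ gives $\limsup_{\tau\downarrow0}\langle e,\nabla f(\tau e)\rangle/\tau\ge2\sigma^2$.

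Suppose that $x\ne0$ and that every neighborhood of $x$ meets infinitely many tubes. Along a sequence $j\to\infty$, choose $x^{(j)}\in N_j$ with $x^{(j)}\to x$. The projection of $x^{(j)}$ onto $\mathbb Re_j\oplus Y_j$ tends to zero. So $a_j\to x$, by (4.5) with $p=j$.

Let $e^{(j)}$ be the projection of $e$ onto $H_{j-1}$, and fix a small $t>0$. The point $\tilde x^{(j)}=a_j+td_j+c_*te^{(j)}$ belongs to $H_j$, and $t/2\le|\tilde x^{(j)}-x|\le3t$ for large $j$. Since $e^{(j)}\to e$ and $v_j=\nabla f(a_j)\to\nabla f(x)$, Proposition 3.1(iii) gives

$$\liminf_j\ \langle e,\nabla f(\tilde x^{(j)})-\nabla f(x)\rangle\ge c_*t.$$

As $t$ is arbitrarily small, $\nabla f$ ascends at $x$ at rate $c_*/3$.

In the remaining case, some neighborhood of $x$ meets only finitely many tubes. Then $x$ belongs to no $\overline{B_i}$, by the choice of vertices. If $x$ belongs to no $\operatorname{supp}G_k$, then $f=f_1$ near $x$, and we are done. Otherwise let $k$ be the largest index with $x\in\operatorname{supp}G_k$. Then $f=f_k$ near $x$. Since $x\ne a_k$, we have $x\in N_k^*\setminus\overline{B_k}$, and Proposition 3.1(ii) applies. This proves (i).

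*Failure of uniqueness.* The point $x_j^\circ$ lies in the interior of $I_j$, which no later tube meets. So $f=V_j$ near it, and it is a strict local minimizer of $f$. We have $0<|x_j^\circ|\le2R|a_j|$, and some sequence of vertices in $B_1$ tends to $0$. Finally, $f=Q$ on $\{x\in H_1:|x_0|<|x_1|\}$, where it is strictly concave in $x_0$. This proves (iii). ∎

We now return to the characterization of stability recalled in the introduction.

**COROLLARY 4.1.** *For the function of Theorem 1.1, $\nabla f$ is metrically regular but not strongly metrically regular at $(0,0)$. The global minimizer $0$ is not tilt stable of any order $q>1$. For $q\ge2$, condition (v) of [15, Theorem 4.2] is no longer sufficient for full Hölder stability if its single-valued localization is replaced by metric regularity of order $1/(q-1)$.*

*Proof.* The zeros of $\nabla f$ accumulate at $0$, so (S3) fails for every $q$. Hence (S1) fails as well. For the last assertion, regard $f$ as independent of the parameter, so that the constraint qualification of [15] holds trivially. Theorem 1.1(i) implies local metric regularity of every order $1/(q-1)\le1$. ∎

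The same failure occurs with a quadratic objective and a convex constraint. Recall that the Aubin property of a solution mapping is equivalent to metric regularity of its inverse.

**COROLLARY 4.2.** *Let $X$ be an infinite-dimensional real Hilbert space. There are a closed convex set $\mathcal C\subset X\times\mathbb R$ and a continuous quadratic polynomial $g$ whose unique global minimizer on $\mathcal C$ is $0$, such that $(\nabla g+N_{\mathcal C})^{-1}$ has the Aubin property at $(0,0)$ but has no single-valued localization there.*

*Proof.* Take $f$ and $\kappa$ from Theorem 1.1, and let $L\ge\operatorname{Lip}\nabla f$. The function $\phi=f+\frac L2|\cdot|^2$ is convex. Put $\mathcal C=\operatorname{epi}\phi$ and $g(x,\tau)=\tau-\frac L2|x|^2$. Then $0$ is the unique minimizer of $g$ on $\mathcal C$.

For $p<1$, the inclusion $(v,p)\in\nabla g(x,\tau)+N_{\mathcal C}(x,\tau)$ is equivalent to

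$$\tau=\phi(x),\qquad\nabla f(x)-p\nabla\phi(x)=v.$$

If $|p|\le1/(4L\kappa)$, then $\nabla f-p\nabla\phi$ ascends everywhere at rate $1/(2\kappa)$. On bounded sets, this mapping is Lipschitz in $p$, and $\phi$ is Lipschitz in $x$. Lemma 2.1 therefore gives the Aubin property. By Theorem 1.1(iii), the solutions for $(v,p)=(0,0)$ accumulate at $0$. ∎
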